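# A Doubly Exponential Margin Gap Between Matching Kernels and Mercer Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching kernels compare two images by pairing their local features one to one, and they are not Mercer. Mercer kernels make SVM training convex, and many have been designed to imitate matching. We study how much margin this replacement can cost. Let the local kernel be Gaussian, let the feature dimension $d$ be large enough, and let $\varepsilon\le d^{-1/c}$, where $c>0$ is an absolute constant. For optimal matching, and also for winner-take-all matching, we construct a family of two-class problems on which the matching SVM succeeds with overwhelming probability. Its Gram matrix on up to $\varepsilon^{-cd}$ clean images is positive definite. It reaches hinge loss $O(\sqrt\varepsilon)$ from $O(1/\varepsilon)$ balanced examples, even under occlusion, clutter and noise of level $\varepsilon$. Yet for any Mercer kernel bounded by 1, on almost all problems of the family, every classifier of norm at most $\exp(\varepsilon^{-cd})$ has essentially trivial hinge risk. At $\varepsilon=d^{-1/c}$ this is a gap between a polynomial in $d$ and $\exp(d^d)$. For optimal matching the bound is sharp up to the value of $c$.

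## 1 Introduction

Recognition from points of interest rests on matching: two images are similar when their local features can be put in correspondence. Support vector machines (SVMs) rest on positive definite kernels. The two do not fit together, because the score of a matching is in general not a Mercer kernel [8, 24].

There have been two responses. One replaces the matching score by a Mercer kernel that resembles it [16, 20, 21]. The other, due to Boughorbel, Tarel and Fleuret [8], keeps the score and asks only for *statistical positiveness*: the Gram matrix of a random training set should be positive definite with high probability. Their guarantee comes from diagonal dominance, and in their experiments it costs accuracy.

This leaves open whether the second response offers anything that the first cannot. When a matching SVM is convex and accurate, could a well-designed Mercer kernel have done about as well?

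We show that in terms of margin the answer is no. With a Gaussian local kernel and features of large dimension $d$, we construct problems that the matching SVM solves by a convex program, with a sample size and a penalty polynomial in $d$. Any fixed normalized Mercer kernel needs classifiers of norm above $\exp(d^d)$ to obtain a nontrivial hinge risk on almost all of them. For optimal matching, a look-up table over all images needs norm only $\exp(d^{O(d)})$. The problems are worst-case constructions, not models of natural images.

In §2 we fix the setting, and in §3 we review earlier work and state the main theorem. The construction occupies §4. In §5 we prove the theorem, its sharpness, and a companion bound on the dimension of global representations.

## 2 Recognition With Sets of Features

### 2.1 Images and Problems

An *image* is a finite set of *features* in the unit ball of $\mathbb R^d$. A *problem* is a pair $(P_+,P_-)$ of finitely supported distributions on images with exactly $N$ features. The hinge risk of a real function $f$ is
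$$\tfrac12\sum_{y=\pm1}E_{X\sim P_y}\max\{0,1-yf(X)\}.$$
The zero function has risk 1.

An *$\varepsilon$-corruption* of an image moves each feature by at most $\varepsilon$, deletes at most $\varepsilon N$ features, and inserts at most $\varepsilon N$ arbitrary ones. It may be chosen adversarially.

### 2.2 Matching Algorithms

The weight of a pair of features is $k(x,x')=e^{-\|x-x'\|^2/2}$. *Optimal* matching chooses disjoint pairs in $X\times X'$ of maximum total weight. *Winner-take-all* (WTA) matching, used in [8], repeatedly takes the heaviest pair of unused features, with ties broken by a fixed order on unordered pairs. The total weight is the *score*. The matching kernel $K(X,X')$ is the score divided by $N$.

**Lemma 1.** *Deleting one feature changes either score by at most 1.*

*Proof.* This is clear for optimal matching. For WTA, consider the symmetric difference of the matchings before and after deleting $x$. Each of its pairs that avoids $x$ was rejected in one run, so it meets an earlier pair of the symmetric difference. The symmetric difference is therefore a single path starting at $x$, with nonincreasing weights. Their alternating sum lies in $[0,1]$. □

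### 2.3 Training

Given examples $(X_i,y_i)_{i\le\ell}$ and a penalty $C$, a *stationary point* of the SVM is a function $f=\sum_i\alpha_iy_iK(X_i,\cdot)+b$ such that
$$0\le\alpha_i\le C,\quad \sum_i\alpha_iy_i=0,\quad \alpha_i>0\Rightarrow y_if(X_i)\le1,\quad \alpha_i<C\Rightarrow y_if(X_i)\ge1 .$$
These are the Karush–Kuhn–Tucker conditions, and they have a solution for any symmetric kernel.

A Mercer kernel has the form $\langle\Phi(X),\Phi(X')\rangle$, and we normalize it by $\|\Phi\|\le1$. Its SVM returns $\langle v,\Phi\rangle+b$ with $\|v\|^2\le2C\ell$, as comparison with the zero classifier shows. The margin is $1/\|v\|$.

## 3 Kernels for Sets

### 3.1 Known Kernels and Known Limits

Lyu [21] sums powers of the local kernel over all pairs. The pyramid match [16] approximates matching by intersecting histograms at several scales. Kriege, Giscard and Wilson [20] prove that optimal matching is itself Mercer for hierarchical local kernels. Our lower bound covers all of these, and every other Mercer kernel, whatever its computational cost.

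Transportation distances are known not to embed into $L_1$ with bounded distortion [19], but that is a statement about distances. Some concept classes admit no embedding with a large margin [6]. The closest result in learning theory is that of Balcan, Blum and Srebro [4], who separate general similarity functions from kernels in margin and hinge loss. Their similarity is built from the concept class, and their learner is a linear program. Here both the similarity and the learner are those of [8].

Recent work treats the Chamfer similarity, in which each feature chooses its best partner with no one-to-one constraint, as in [25]. Inner products approximate it within $\varepsilon$, with high probability, in dimension $N^{O(1/\varepsilon^2)}$ [13], and this is nearly necessary [17, 18]. An exponential dimension bound for ranking is proved in [2]. These bounds are singly exponential in a power of $1/\varepsilon$. Ours, for one-to-one matching, reach a double exponential.

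### 3.2 Statistical Positiveness Against the Mercer Condition

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1/c$ and $0<\varepsilon\le d^{-1/c}$, and put*
$$B=\exp(\varepsilon^{-cd}).$$
*Let $K$ be the optimal or the WTA matching kernel. There are $N\le\varepsilon^{-d}$ and a finite family of problems for which (a)–(c) hold. In (a) and (b) the problem is any member of the family, and $\ell/2$ training images are drawn independently from each class.*

*(a) If $\ell\le\varepsilon^{-cd}$, the Gram matrix of $K$ is positive definite with probability at least $1-1/B$.*

*(b) Let $2\le\ell\le B$ and $C\ge1/\varepsilon$, and draw a test image from either class. With probability at least $1-1/B$, for all $\varepsilon$-corruptions of the $\ell+1$ images, every stationary point of the SVM classifies the test image correctly. If $\ell\ge1/\varepsilon$, its hinge loss on that image is at most $4\sqrt\varepsilon$.*

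*(c) For every normalized Mercer kernel, on all but a fraction $1/B$ of the problems, every classifier $\langle v,\Phi\rangle+b$ with $\|v\|\le B$ has hinge risk at least $1-1/B$. This includes the SVM solution whenever $C\ell\le B^2/2$.*

The entries in (a) are at least $e^{-2}$, so for $\ell\ge10$ the matrix is not diagonally dominant. In (c) the kernel may be designed with full knowledge of the family.

As in [4], part (c) concerns margin and hinge risk. We claim no bound on the zero-one error of classifiers with unrestricted norm. On a finite set of images, $\mathbb 1_{\{X=X'\}}+tK(X,X')$ is Mercer for small $t>0$ and is a rescaling of $K$ off the diagonal. What such a repair loses is the margin.

The proof hides the label of an image in a network that either conducts a flow or does not. No polynomial of low degree can tell the two kinds apart (§4.1). After encryption, no feature map can do so with a useful margin (§4.2). Each image carries encrypted networks, together with the keys to other networks. Matching two images decrypts the networks and measures their flow (§4.3, §4.4).

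## 4 Construction

Throughout, $L$ is a sufficiently large integer, and implied constants are absolute.

### 4.1 Hidden Wirings

Let $m$ be the smallest power of two with $m\ge L^{11}$, and put $r=2^{L-2}$. There are $2L-1$ *stages*. Each stage has $m$ *blocks*, indexed by $\mathbb F_2^{\log_2m}$, and each block has $m$ *slots*. Let $\mathcal E$ be the set of all slots.

A *wiring* is a family $\pi=(\pi_e)_{e\in\mathcal E}$ of permutations of a vertex set. We view it as a graph with edges $v\to\pi_e(v)$ labelled $e$. Vertices are coloured *source*, *sink* or *plain*.

Put $\omega=m(m+1)/2$ and form two lists of $\omega$ sets of blocks.

- The list $(U_s)$ contains each singleton $m/2$ times and the set of all blocks $m/2$ times.
- The list $(D_s)$ contains the solution sets of the $2m$ equations $\langle a,\cdot\rangle=a_0$, followed by empty sets.

In both lists, each block lies in $m$ sets and each pair of distinct blocks lies in $m/2$ sets. However, every $U_s$ is nonempty, while at most $2m$ of the $D_s$ are.

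Let $n$ be a multiple of $\omega$. The random wirings $W_n^+$ and $W_n^-$ have $2L$ *lanes* of $n$ vertices each. Lane 1 consists of the sources and lane $2L$ of the sinks. Put
$$\operatorname{lev}(i)=\min(i,2L+1-i),\qquad I_j=\{i:\operatorname{lev}(i)>j\}.$$
Independently for each stage and lane, assign *statuses* $s\in\{1,\dots,\omega\}$ to the vertices at random, using each status exactly $n/\omega$ times.

In each slot, each vertex *asks* for a lane. For a stage $t<L$ put $(p,p')=(t,t+1)$, and for $t>L$ put $(p,p')=(t+1,t)$. Write $I=I_{\operatorname{lev}(p)}$, so that $p'\in I$. In a slot of block $b$ of this stage, a vertex of status $s$ asks for its own lane, with three exceptions.

1. A vertex of lane $p'$ asks for $p$ if $b\in U_s$.
2. A vertex of a lane in $I\setminus\{p'\}$ asks for $p$ if $b\in D_s$.
3. A vertex of lane $p$ asks for $i\in I$ if $s\in\Sigma_i$, where the $\Sigma_i$ are fixed disjoint sets of $m$ statuses.

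In stage $L$ every vertex asks for its own lane, except that in $W_n^+$ lanes $L$ and $L+1$ ask for each other.

In every slot, each lane is asked for by exactly $n$ vertices. Given the statuses, choose the $\pi_e$ independently and uniformly among the permutations sending each vertex into the lane it asks for.

Rule 1 links consecutive lanes, and rule 2 disguises the link with a few decoys. A hierarchy of decoys is the idea behind the query lower bound of Behnezhad, Roghani and Rubinstein [5]. We need exact identities in place of their coupling, and the two lists provide them.

Let $F$ be a tree with coloured vertices and directed edges labelled by slots. Give its vertices independent uniform statuses for all stages. An assignment of lanes is *valid* if it fits the colours and the tail of each edge asks, in that edge's slot, for the lane of its head. Let $w_\pm(F)$ be the expected number of valid assignments.

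**Lemma 2.** *If $F$ has at most $r$ edges, then $w_+(F)=w_-(F)$.*

*Proof.* Root the tree. A *branch* is an edge together with everything below it. Its *message* $\varphi(i)$ is the expected number of valid assignments to the vertices below that edge, when the head of the edge is required to lie in lane $i$. Call a function *$j$-flat* if it is constant on $I_j$.

We show by induction on size that, for $1\le j\le L-1$, a branch with fewer than $2^j$ edges has a $j$-flat message. Let $v$ be the lower end of its top edge. The messages of the child branches are $j$-flat, and all but at most one are $(j-1)$-flat. For $j=1$ there are no children.

Let $H_0(i)$ be the indicator that lane $i$ fits the colour of $v$, times the messages of the child edges pointing to $v$. It is $j$-flat. Let $H_t(i,s)$ be the product of the messages of the stage-$t$ child edges leaving $v$, each evaluated at the lane that a vertex of lane $i$ and status $s$ asks for in its slot.

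If the top edge points to $v$, then $\varphi(i)=H_0(i)\prod_tE_sH_t(i,s)$. If it leaves $v$, in a slot $e$ of stage $t_0$, then
$$\varphi(i)=\sum_{i'}H_0(i')\Big(\prod_{t\ne t_0}E_sH_t(i',s)\Big)\,E_s\big[\mathbb 1_{\{(i',s)\text{ asks for }i\text{ in }e\}}H_{t_0}(i',s)\big].\tag{1}$$
We check that each $E_sH_t(i,s)$ is constant on $I_j$, and that so is (1) when $t_0=t$.

- *Case $t=L$ or $\operatorname{lev}(p)>j$.* Lanes in $I_j$ ask only for lanes in $I_j$ and are asked for only by them. Hence $H_t(i,s)$ is constant for $i\in I_j$. In (1), the probabilities of asking for $i$ sum to 1 over $i'$.
- *Case $\operatorname{lev}(p)<j$.* Every $i\in I_j$ follows rule 2. Each factor of $H_t$ is the value of a message at $p$ or its common value on $I_j$. So neither $E_sH_t(i,s)$ nor the term $i'=i$ of (1) depends on $i$. The only other term is $i'=p$. It is a constant times a product of messages at $i$, and is $j$-flat.
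- *Case $\operatorname{lev}(p)=j$.* The term $i'=p$ is as before. A $(j-1)$-flat message has the same value at $p$ as on $I_j$. Thus $E_sH_t(i,s)$ and the term $i'=i$ involve the choice between $p$ and $i$ in at most two slots, those of the top edge and of the remaining child. The joint law of two such choices is the same under rules 1 and 2.

This proves the claim. The two models differ only by exchanging lanes $L$ and $L+1$ in stage $L$. Since $r<2^{L-1}$, this exchange is applied only to $(L-1)$-flat functions. All messages therefore agree in the two models, and so do the sums at the root. □

Finite wirings also contain cycles. We handle them by interpolation in $1/n$, a method taken from [1, 3, 10].

**Theorem (A. A. Markov).** *A polynomial $Q$ of degree at most $J$ satisfies $\max|Q'|\le(2J^2/\lambda)\max|Q|$ on $[0,\lambda]$.*

In particular, suppose $|Q|\le A$ on a set meeting every closed subinterval of length $\lambda/(4J^2)$. Then $\max|Q|\le A+\frac12\max|Q|$, so
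$$\max|Q|\le2A,\qquad\max|Q'|\le4AJ^2/\lambda.\tag{2}$$

Put
$$R=5Lr,\quad J=2R^2,\quad n_0=4J^2\omega,\quad n_1=32000J^2n_0,\quad h=8r^2n_1=2^{O(L)}.$$
Fix a set $V$ of $M=2Lh$ vertices, with $h$ sources and $h$ sinks. Let $G=\operatorname{Alt}(V)^{\mathcal E}$ be the group of wirings by even permutations. A *polynomial of degree at most $r$* on $G$ is a linear combination of products of at most $r$ indicators $\mathbb 1_{\{\pi_e(u)=v\}}$.

Let $\nu_\pm$ be the law of $8r^2$ identical copies of $W^\pm_{n_1}$, placed on $V$ by a uniformly random colour-preserving bijection.

**Proposition 1.** *There are distributions $\mu_\pm$ on $G$, within total variation distance $10^{-3}$ of $\nu_\pm$, that give the same expectation to every polynomial of degree at most $r$.*

*Proof.* Let $P$ have degree at most $r$, with $|P|\le1$ on $G$. Let $\kappa$ be even, with $u=\kappa n/h\le1$. Take $\kappa$ identical copies of $W_n^\pm$, add to each lane $h-\kappa n$ vertices fixed by every permutation, and place the result $W$ on $V$ at random. It lies in $G$. We compute $EP(W)$ in terms of $u$ and $x=1/n$.

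Averaging over the placement turns a monomial into a multiple of the number of embeddings into $W$ of a coloured, labelled graph. This graph has at most $r$ edges and no isolated vertex. Möbius inversion replaces embedding counts by homomorphism counts. These multiply over components, and for connected $F$,
$$\hom(F,W)=h\big[u\hom(F,W_n^\pm)/n+(1-u)\hom(F,O)\big],$$
where $O$ has one fixed vertex per lane. So $EP(W)$ is a linear combination of the quantities
$$n^{-\operatorname{comp}(F)}E\hom(F,W_n^\pm),\tag{3}$$
where $\operatorname{comp}$ counts components. The coefficients are polynomials of degree at most $r$ in $u$, independent of $n$ and of the sign.

Each homomorphism is an embedding of a quotient $F'$, say with $v\le2r$ vertices and $v'\le r$ edges. Discard $F'$ if two of its edges with the same label share a head or a tail. Otherwise its expected number of embeddings is a sum, over valid assignments of lanes and statuses, of
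$$\prod_i(n)_{v_i}\ \prod_{t,i}\frac{\prod_s(n/\omega)_{v_{t,i,s}}}{(n)_{v_i}}\ \prod_{e,i}\frac1{(n)_{v'_{e,i}}}.\tag{4}$$
Here $(n)_a$ is a falling factorial, $v_i$ counts the vertices in lane $i$, $v_{t,i,s}$ counts those with status $s$ in stage $t$, and $v'_{e,i}$ counts the edges labelled $e$ into lane $i$.

The falling factorials have total length at most $R$ in the numerator and in the denominator. So the factor $1-ax$ occurs at most $R/a$ times in the denominator. Put
$$\Delta(x)=\prod_{a=1}^R(1-ax)^{\lfloor R/a\rfloor},$$
which lies in $[\frac12,1]$ for $n\ge n_0$.

The contribution of (4) to (3) carries the power $x^{\operatorname{comp}(F)-v+v'}$. Its exponent lies between 0 and $2r$, and vanishes only if $F'$ is a forest. Thus $\Delta$ times (3) is a polynomial in $x$ of degree at most $J$. Its value at 0 is a sum, over forests that do not depend on the sign, of products of tree weights $w_\pm$. By Lemma 2,
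$$E_+P(W)-E_-P(W)=Q(u,x)/\Delta(x),\qquad Q(u,0)=0,$$
where $Q$ has degree at most $r$ in $u$ and at most $J$ in $x$.

Let $n$ be a multiple of $\omega$ in $[n_0,n_1]$. The admissible values of $u$ have spacing $2n/h\le1/(4r^2)$, and $|Q|\le2$ at them. By (2), $|Q(1,1/n)|\le4$. These points $1/n$ leave gaps of at most $1/(4J^2n_0)$ in $[0,1/n_0]$. Applying (2) again gives
$$|E_{\nu_+}P-E_{\nu_-}P|\le2|Q(1,1/n_1)|\le32J^2n_0/n_1=10^{-3}.$$

We conclude by duality, as in [7]. By the Hahn–Banach theorem, $\nu_+-\nu_-$ agrees on polynomials of degree at most $r$ with a signed measure $\xi^+-\xi^-$ of norm at most $10^{-3}$. Taking $P=1$ shows that $\xi^+$ and $\xi^-$ have equal mass. Let $\mu_+$ and $\mu_-$ be the normalizations of $\nu_++\xi^-$ and $\nu_-+\xi^+$. □

### 4.2 Encrypted Wirings

A *key* is a pair $(\beta,\beta')\in G^2$. To encrypt $\pi$, choose a *cipher* $(\alpha,\alpha')\in G^2$ uniformly subject to
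$$\alpha\beta\alpha'\beta'=\pi.$$
Each of $\alpha,\alpha'$ is then uniform on $G$, whatever the key and the wiring.

For a distribution $\mu$ on $G$ and a function $f$ of the cipher, let $T_\mu f$ be its expectation for $\pi\sim\mu$, as a function of the key. Operator norms refer to $L^2$ of the uniform probability measures. They are unchanged for Hilbert-valued functions. Write $T_\pm$ for $\mu=\mu_\pm$ and $T_0$ for uniform $\mu$.

The next lemma plays the role of Sherstov's pattern matrix bound [23]. Its Fourier computation follows Derksen and Viola [12].

**Lemma 3.** *We have $\|T_\mu\|\le1$, $\ \|T_\pm-T_0\|\le1/(M-1)$, and*
$$\|T_+-T_-\|\le\eta:=\exp(-2^{L/2}).$$

*Proof.* Let $\rho$ range over the irreducible unitary representations of $G$, with dimensions $d_\rho$. Put $Z_\rho=\sum_\pi\mu(\pi)\rho(\pi)^*$. By Fourier inversion, the integral kernel of $T_\mu$ is
$$|G|\,\mu(\alpha\beta\alpha'\beta')=\sum_\rho\frac1{d_\rho}\sum_{i,j,a,b,e}(Z_\rho)_{ji}\,\big[d_\rho\,\rho(\alpha)_{ia}\rho(\alpha')_{be}\big]\big[d_\rho\,\rho(\beta)_{ab}\rho(\beta')_{ej}\big].$$
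By Schur orthogonality, each bracket runs through an orthonormal system. Hence $\|T_\mu\|=\max_\rho\|Z_\rho\|/d_\rho$, also for signed $\mu$. The first two bounds follow, since nontrivial irreducible representations of $\operatorname{Alt}(V)$ have dimension at least $M-1$.

For the third, put $j=\lfloor r/|\mathcal E|\rfloor$. We use standard facts from [15]. An irreducible representation of $\operatorname{Alt}(V)$ is a constituent, of at least half the dimension, of the representation of the symmetric group attached to a Young diagram. After transposing, the first row of the diagram has length at least $\sqrt M\ge2j$.

If at most $j$ cells lie below this row, the representation occurs in the action on $j$-tuples. Its entries are then polynomials of degree at most $j$.

Otherwise the diagram contains one with $2j$ cells in the first row and $j$ cells below. The latter has at least $\binom{2j}j\ge2^j$ standard tableaux: start the first row with $1,\dots,j$, and choose any $j$ of the remaining numbers for the lower cells. Each extends to the whole diagram, so the constituent has dimension at least $2^{j-1}$.

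Every $\rho$ is a tensor product of $|\mathcal E|$ such representations. Either its entries have degree at most $r$, and $Z_\rho$ is the same for $\mu_+$ and $\mu_-$, or $d_\rho\ge2^{j-1}$. Thus $\|T_+-T_-\|\le2^{2-j}\le\eta$, because $|\mathcal E|=L^{O(1)}$. □

### 4.3 Token Programs

A *program* consists of cells and a list of *moves* $u\to v$ between them. Some cells hold one initial token, and some are *outputs*. A program has two values.

- The *flow value* is the largest number of paths from initial tokens to outputs, no two of which use the same token, move or output.
- The *sequential value* is the number of nonempty outputs after the moves are executed in order. A move transfers one token if its tail cell has one.

Our programs depend on two wirings $\pi,\pi'$. Their moves come in *batches* $(\mathsf A,v)\to(\mathsf A',\tau(v))$ between two different arrays of cells. The map $\tau$ is a fixed injection defined on a subset of $V$, or one of the $\pi_e^{\pm1}$, $\pi_e'^{\pm1}$.

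**Proposition 2.** *For each of the two values there is a program with $L^{O(1)}$ batches, $L^{O(1)}h$ cells and $h$ outputs with the following property. For independent $\pi\sim\mu_\sigma$ and $\pi'\sim\mu_{\sigma'}$, its value satisfies*
$$E\operatorname{val}(\pi,\pi')\ge0.99h\ \text{ if }\sigma=\sigma'=+,\qquad E\operatorname{val}(\pi,\pi')\le0.01h\ \text{ otherwise.}$$

*Proof.* By Proposition 1 it suffices to obtain $h-o(h)$ and $o(h)$ under $\nu_\pm$, as $L\to\infty$.

*The network.* To $\pi$ attach nodes $(t,v)$, with $1\le t\le2L$ and $v\in V$. Stage $t$ has *straight* arcs $(t,v)\to(t+1,v)$. For each of its slots $e$ it also has the arcs
$$(t,\pi_ev)\to(t+1,v)\ \text{ if }t\le L,\qquad(t,v)\to(t+1,\pi_ev)\ \text{ if }t>L.$$
Join the sinks of the last layer, by a fixed bijection, to the sources of the first layer of the network of $\pi'$. The *inputs* are the sources of the very first layer, and the outputs are the sinks of the very last.

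Write $[t,i]$ for the *slab* of nodes in layer $t$ and lane $i$. The *ideal network* has one node per slab. Its stage $t$ has the arcs $[t,i]\to[t+1,i]$, followed by $[t,t]\to[t+1,t+1]$. This last arc is absent for $t=L$ under $\nu_-$. No slab $[t,i]$ with $i>t$ is reachable from the input slab, and the output slab is reachable exactly when both signs are $+$.

A vertex is *exceptional* in a stage if rule 2 or 3 ever makes it ask for another lane. There are at most $12Lh/m$ of them per stage.

*One stage.* Let each node hold at most one token. To *push* along an arc is to move a token across it if the tail is full and the head empty. The map $(a,b)\mapsto(\min(a,b),\max(a,b))$ does not increase $\ell_1$ distances between states. To run a stage, push along its straight arcs and then along its slots in order.

Suppose each slab is full or empty, and those with $i>t$ are empty. We claim that running a stage gives a state within expected $\ell_1$ distance $O(Lm^{-1/2}h)$ of the state obtained by running the ideal stage. It suffices to treat one copy of $W_n^\pm$, with $n=n_1$.

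The straight pushes are exact. After them, for each $i$, either $[t,i]$ is empty or $[t+1,i]$ is full. This persists, because layer $t$ only loses tokens and layer $t+1$ only gains them. So no further token moves within a lane. For $t=L$ the first slot performs the remaining ideal push, if there is one, and nothing else moves.

Let $t\ne L$. Each node changes at most once during the slots, so the asks of an exceptional vertex cause at most one transfer. All other transfers go from $[t,t]$ to $[t+1,t+1]$. If the first slab is empty or the second is full, the claim follows.

Otherwise, let $Y$ and $Y'$ count the nodes of these two slabs, in lanes $p$ and $p'$ respectively, that remain unchanged through all the slots. Then $|Y-Y'|\le12Ln/m$. Each vertex of lane $p'$ asks for $p$ in at least $m$ slots. Given the statuses and the earlier slots, its partner in each of them is uniform in lane $p$. So the probability that its node stays unchanged and $Y\ge n/\sqrt m$ is at most $(1-m^{-1/2})^m$. Hence
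$$EY'\le ne^{-\sqrt m}+n/\sqrt m+12Ln/m,$$
which proves the claim.

*Flow value.* Split each node into two cells joined by one move, make each arc a move, and put a token on each input. The value is the largest number of node-disjoint paths from inputs to outputs.

If one sign is $-$, delete for each stage and each exceptional vertex $v$ the node shared by the arcs of its asks. No path remains, so the value is $O(L^2h/m)$.

If both signs are $+$, apply the claim with only $[t,t]$ and $[t+1,t]$ full. It gives a matching between $[t,t]$ and $[t+1,t+1]$ that misses $O(Lm^{-1/2}h)$ nodes on average. Concatenating these matchings gives $h-o(h)$ paths on average.

*Sequential value.* We use repeated pushing, as in Feder's simulation of reachability by comparators (see [11]). With a fresh cell $z$, a push from $u$ to $v$ is realized by the four moves $v\to z$, $u\to z$, $z\to v$, $z\to u$. So each slot takes four batches.

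A *round* pushes from fresh full cells into the inputs, and then runs through the whole network in order. Perform $32L^3+1$ rounds.

In the ideal network, the sum of the depths of the full slabs is at most $32L^3$, and every transfer increases it. Some round therefore transfers nothing. From then on, exactly the reachable slabs are full.

There are $O(L^4)$ stage runs. Since pushes do not increase distances, their errors add up to $O(L^5m^{-1/2}h)=o(h)$ in expectation. □

### 4.4 Sets of Features

Use the flow program for optimal matching and the sequential program for WTA. We split the program between two *sides*. Side 1 knows a cipher of $\pi$ and the key of $\pi'$. Side 2 knows a cipher of $\pi'$ and the key of $\pi$.

Each $\pi_e^{\pm1}$ or $\pi_e'^{\pm1}$ is a product of four permutations, each known to one side. Inserting identities, write the map of every batch as $\tau_8\cdots\tau_1$, where side 2 knows the odd factors and side 1 the even ones. A fixed map is placed in $\tau_8$.

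For batch number $b$, position $1\le i\le8$ and $v$ in the domain, create a point with *name* $(b,i,v)$, *date* $8(b-1)+i$, and two *tags*
$$(b,i-1,v)\quad\text{and}\quad(b,i,\tau_iv).$$
The tags $(b,0,\cdot)$ and $(b,8,\cdot)$ are identified with the tail and head cells of the batch. A tag with middle index $i$ belongs to *channel* $i\bmod4$. Points at odd positions are *demands* and belong to side 2. Points at even positions are *offers* and belong to side 1. Each move thus becomes a chain of eight points.

For each initial token, add an offer of date 0, tagged by its cell and by a fresh tag in channel 3. For each output, add a demand tagged by its cell and by a fresh tag in channel 1. These demands share a final date $Z=L^{O(1)}$. All added points receive their own names.

An offer and a demand have exactly one channel in common. Call them *adjacent* if they share a tag. Each point has at most one neighbour of each date. In the *arrival matching*, points arrive by date, and each is matched to its earliest unmatched neighbour already present, if there is one. The link between greedy matchings of this kind and comparator circuits is due to Mayr and Subramanian [22].

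**Lemma 4.** *Let $n_*$ be four times the number of moves. A maximum matching of adjacent points has size $n_*$ plus the flow value. The arrival matching has size $n_*$ plus the sequential value.*

*Proof.* Match positions $(1,2),(3,4),(5,6),(7,8)$ in every chain. An augmenting path starts at an initial offer, crosses whole chains, and ends at an output demand. Disjoint augmenting paths thus correspond to paths of the program with distinct tokens, moves and outputs. This proves the first assertion.

For the second, regard the unmatched offers tagged by a cell as its tokens. The first demand of a chain takes a token from the tail cell if there is one. In that case positions $(2,3),(4,5),(6,7)$ are matched, and position 8 remains as a token in the head cell. Otherwise the chain is matched within itself. All $n_*$ chain demands get matched, and an output demand is matched exactly when its cell is nonempty. □

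Give side 1 one *spare* per demand and side 2 one *blank* per offer, each with its own name and date 0. Both sides now have $N_0$ points, with $h\le N_0\le L^{O(1)}h$. Put $q=2^L$.

Let $\gamma\le1/16$, $d\ge50$ and $d'=\lfloor(d-1)/7\rfloor$. By a volume argument, the unit ball of $\mathbb R^{d'-1}$ has a $2\sqrt\gamma$-separated subset of size at least $(2\sqrt\gamma)^{1-d'}\ge\gamma^{-d/40}$. Lifting it to a hemisphere gives unit *codewords* in $\mathbb R^{d'}$ with inner products at most $1-2\gamma$. We assume
$$\max(2N_0,q)\le\gamma^{-d/40}.\tag{5}$$
Then tags, the names of each side, and the numbers $1,\dots,q$ can each be coded injectively.

Choose in $\mathbb R^d$ seven orthogonal copies of $\mathbb R^{d'}$ and a unit vector $\mathbf e$ orthogonal to them. Four copies serve the channels, one is private to each side, and the seventh is used below. Put
$$\Lambda=2/\gamma,\qquad\delta=\gamma h/(200ZN_0).$$
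Assign vectors as follows.

- An offer receives the sum of its two tag codewords, each in its channel.
- A demand receives that sum plus $\mathbf e$.
- A spare receives $(1-\gamma)\mathbf e$, and a blank receives 0.

To each vector add a positive multiple of the codeword of its name, in the private space of its side, so that its squared norm becomes $\Lambda+\delta\cdot\text{date}$. The resulting $N_0$ vectors of one side form a *part*.

All vectors will be multiplied by $\gamma/4$. A pair at squared distance $z$ before this scaling therefore has weight $\psi(z)=e^{-\gamma^2z/32}$. Between two parts we have $z\le9/\gamma$, and on this range $\gamma^2/64\le|\psi'|\le\gamma^2/32$. Put
$$w=\psi(2\Lambda-2)-\psi(2\Lambda-2+2\gamma)\ge\gamma^3/32.$$

**Lemma 5.** *Two parts of the same side are matched name to name. For two parts of opposite sides, the score depends only on $(\pi,\pi')$, is at most $(1-\gamma/16)N_0$, and lies within $wh/100$ of $A+w\operatorname{val}(\pi,\pi')$, where $A$ is a constant.*

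*Proof.* On the same side, points with equal names differ in at most one tag, so their squared distance is at most 4. Different names give at least $4\gamma(\Lambda-3)\ge7$. Both algorithms therefore match equal names.

On opposite sides, the squared distance is $2\Lambda-2$, plus $\delta$ times the sum of the dates, plus the following amount.

| Pair | Amount |
|---|---|
| adjacent offer and demand | $0$ |
| spare and demand | $2\gamma$ |
| non-adjacent offer and demand | at least $4\gamma$ |
| any point and a blank | $2$ |

The date term is at most $2\delta Z\le\gamma/100$. All weights are at most $\psi(2\Lambda-2)\le1-\gamma/16$.

WTA first matches adjacent pairs. An adjacent pair outside the arrival matching meets a pair of that matching with a smaller sum of dates. By induction on this sum, WTA selects exactly the arrival matching. It then gives every remaining demand a spare, and gives the rest of side 1 to the blanks.

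Optimal matching uses no non-adjacent offer and demand either. If it did, some spare would be matched to a blank. Exchanging partners would gain at least $\gamma^3/32$ and lose at most $\delta Z\gamma^2/32$.

Both scores are thus determined by the dated adjacency graph, which up to isomorphism depends only on $(\pi,\pi')$. Without the date terms, the weight of a matching of this form is a constant plus $w$ times its number of adjacent pairs. The date terms change it by at most $2\delta ZN_0\gamma^2/32\le wh/100$. Lemma 4 completes the proof. □

An image is assembled from $q$ parts, so $N=qN_0$. Translate part $s$ by $2/\gamma$ times the codeword of $s$ in the seventh space, and multiply everything by $\gamma/4$. All features then have norm at most $3/4$.

**Lemma 6.** *The score of two assembled images is the sum of the scores of their corresponding parts. If $300\varepsilon\le\delta\gamma^2$, then $\varepsilon$-corruptions of the two images change $K$ by at most $6\varepsilon$.*

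*Proof.* Before scaling, pairs with different part numbers have squared distance at least $16/\gamma$. They are lighter than all pairs with the same number. So WTA never uses them, and a matching that uses them is improved by rematching within parts.

Since $k$ is 1-Lipschitz in each argument, moving the features changes the weight of any fixed matching by at most $2\varepsilon N$. This bounds the change of the optimal score.

For WTA, all comparisons used above hold with slack at least $\delta\gamma^2/16$ in scaled squared distance. Each squared distance changes by at most $7\varepsilon$, so the comparisons persist. WTA then makes the same choices, apart from which spare or blank serves which point, and this does not affect the weight before the motion. The same bound follows.

By Lemma 1, deletions and insertions contribute at most $4\varepsilon N$. □

## 5 Results

### 5.1 Proof of Theorem 1

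*Parameters.* Choose an absolute $C_1\ge1$ with $\max(2N_0,q)\le2^{C_1L}$. When $L\le1/\gamma$, both $\delta$ and $wh/N_0$ are at least $\gamma^{O(1)}$. So there is an absolute $C_2\ge1$ such that, with $\gamma=\varepsilon^{1/C_2}$,
$$wh/N_0\ge100\sqrt\varepsilon,\qquad300\varepsilon\le\delta\gamma^2.$$
Take $L=\lfloor d\log_2(1/\gamma)/(40C_1)\rfloor$. Then (5) holds and $N\le\varepsilon^{-d}$. If $c$ is small enough, the hypotheses make $d$ and $L$ as large as required and give $\gamma\le d^{-2}$, hence $L\le1/\gamma$. They also give
$$\varepsilon^{-cd}\le2^{L/4},\qquad q^{-1/3}\le\varepsilon,\qquad2^{-L/12}<\gamma/32,\qquad q\eta+2e^{-q/200}\le B^{-10}.\tag{6}$$

*The problems.* A problem is indexed by $2q$ keys, $\mathrm{key}_{s,1}$ and $\mathrm{key}_{s,2}$ for $s\le q$. To draw an image of class $y$, do the following independently for each $s$.

1. Choose a side $j\in\{1,2\}$ uniformly.
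2. Draw a wiring from $\mu_{y(-1)^s}$ and encrypt it with $\mathrm{key}_{s,j}$.
3. Form the part of side $j$ from this cipher and from $\mathrm{key}_{s,3-j}$.

Let $S_{\sigma\sigma'}$ be the expected score of two independent parts with the same number and with wirings from $\mu_\sigma$ and $\mu_{\sigma'}$. It is symmetric in the signs.

When the sides agree, two points of the same name either coincide or depend on independent uniform cipher factors. The expected score then depends on neither the keys nor the signs. When the sides differ, Lemma 5 and Proposition 2 apply. So $S_{\sigma\sigma'}$ does not depend on the keys, and two independent images of classes $y,y'$ satisfy
$$EK=a+gyy',\qquad g=\frac{S_{++}+S_{--}-2S_{+-}}{4N_0}\ge\frac{wh}{10N_0}\ge10\sqrt\varepsilon.$$
Here $a\ge0$. Moreover $D:=1-a-g\ge\gamma/32$, because the sides differ with probability $1/2$.

By Lemma 6, $K$ is an average of $q$ independent variables in $[0,1]$. By Hoeffding's inequality, all pairs among $\ell+1\le B+1$ images satisfy
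$$|K-a-gyy'|\le q^{-1/3},\tag{7}$$
except with probability at most $(B+1)^2e^{-2q^{1/3}}\le1/B$. We assume (7) in (a) and (b).

*Part (a).* The Gram matrix is $a\mathbf 1\mathbf 1^\top+g\mathbf y\mathbf y^\top+DI$ plus a matrix of norm at most $\ell q^{-1/3}\le2^{-L/12}<D$. It is positive definite.

*Part (b).* Put $\lambda=\sqrt\varepsilon$. After corruption, each kernel value, including those on the diagonal, is within $7\varepsilon\le\lambda g$ of its ideal value. Let $\Sigma=\sum_i\alpha_i$. Since $\sum_i\alpha_iy_i=0$,
$$|y_if(X_i)-g\Sigma-D\alpha_i-y_ib|\le\lambda g\Sigma.$$
We have $\Sigma>0$, since otherwise both $b\ge1$ and $-b\ge1$. The coefficients have mean $\Sigma/\ell$ in each class. The largest coefficient of class $y$ gives
$$(1-\lambda)g\Sigma+D\Sigma/\ell+yb\le1.$$
Summing over $y$ shows that $\Sigma\le1/((1-\lambda)g)\le\varepsilon^{-1/2}<C$. The smallest coefficient of class $y$ therefore gives
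$$(1+\lambda)g\Sigma+D\Sigma/\ell+yb\ge1.$$
Together these imply $|b|\le\lambda g\Sigma$ and $g\Sigma\ge(1+\lambda+D/(g\ell))^{-1}$. For the test image $X$ of class $y$,
$$yf(X)\ge(1-\lambda)g\Sigma-|b|\ge\frac{1-2\lambda}{1+\lambda+1/(g\ell)}.$$
This is positive, and it is at least $1-4\sqrt\varepsilon$ when $\ell\ge1/\varepsilon$.

*Part (c).* Let $\bar\Phi_y=E_{P_y}\Phi$, and choose the keys uniformly. Condition on the $q$ sides and on the $q$ keys that the image carries. The image is then a function of its $q$ ciphers alone, and the keys that encrypt them are still uniform.

As a function of those keys, the conditional mean of $\Phi$ in class $y$ is $\big(\bigotimes_sT_{y(-1)^s}\big)\Phi$. Changing one factor at a time, Lemma 3 shows that the operators for the two classes differ by at most $q\eta$. Jensen's inequality removes the conditioning:
$$E_{\rm keys}\|\bar\Phi_+-\bar\Phi_-\|^2\le(q\eta)^2.$$
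By (6), $\|\bar\Phi_+-\bar\Phi_-\|\le B^{-2}$ for all but a fraction $1/B$ of the problems. For these, the hinge risk is at least $1-\frac12\langle v,\bar\Phi_+-\bar\Phi_-\rangle\ge1-1/B$. □

### 5.2 Sharpness

**Proposition 3.** *Let $K$ be the optimal matching kernel on images of $N$ features, and let $\varepsilon\le1/2$. There is a normalized feature map $\Phi$ of dimension $H\le\exp(\varepsilon^{-O(d)})$ such that every $\sum_ia_iK(X_i,\cdot)$ with $\sum_i|a_i|\le1$ is uniformly within $\varepsilon$ of some $\langle v,\Phi\rangle$ with $\|v\|\le\sqrt H$.*

*Proof.* Cut the ball into $n\le(1+8/\varepsilon)^d$ bins of diameter at most $\varepsilon/2$. Record the number of features in each bin, rounded down to a multiple of $\varepsilon N/(2n)$. There are $H\le(1+2n/\varepsilon)^n$ records.

Two images with the same record admit a bijection that keeps all but $\varepsilon N/2$ features in their bins. So their kernel values against any image differ by at most $\varepsilon$. Let $\Phi$ be the indicator vector of the record, and let $v$ list the values of the function at one image per record. □

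The classifiers of Theorem 1(b) have $\sum_i\alpha_i\le\varepsilon^{-1/2}$. On clean images, this table reproduces them within $\sqrt\varepsilon$ at norm $\exp(\varepsilon^{-O(d)})$. For optimal matching, $B$ is therefore sharp up to the value of $c$.

### 5.3 Dimension of Global Representations

One may give up the margin and ask only for vectors whose inner products rank images as matching does. The construction shows that their dimension obeys the same bound. We use the following result, together with an extrapolation in the spirit of [9].

**Theorem (Forster [14]).** *Given finitely many vectors in general position in $\mathbb R^H$, at least $H$ in number, some invertible linear map followed by normalization to unit length makes their average outer product equal to $I/H$.*

**Theorem 2.** *Let $d,\varepsilon,K,N,B$ be as in Theorem 1. Let $\phi,\chi$ map images of $N$ features to $\mathbb R^H$, and suppose that for all $X,X',Y$,*
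$$K(X,Y)\ge K(X',Y)+\varepsilon\ \Longrightarrow\ \langle\phi(X),\chi(Y)\rangle>\langle\phi(X'),\chi(Y)\rangle.$$
*Then $H\ge B$.*

*Proof.* By Proposition 2, some fixed $\pi'$ has $E_{\mu_+}\operatorname{val}(\cdot,\pi')-E_{\mu_-}\operatorname{val}(\cdot,\pi')\ge0.98h$. Fix a key and a cipher for it. Let $X$ range over the images made of $q$ parts of side 1 with this key and arbitrary ciphers. Let $Y$ range over those made of $q$ parts of side 2 with this cipher and arbitrary keys. The quantity $\zeta=(N_0K(X,Y)-A)/(wh)$ is within $0.01$ of the average of $\operatorname{val}/h$ over the parts.

Choose $Y$ uniformly. Obtain $X$ by encrypting, under the keys of $Y$, independent wirings from $z\mu_\pm+(1-z)\,\mathrm{uniform}$. By Hoeffding's inequality, each of the following fails with probability at most $2e^{-q/200}$.

- For $z\in[0.9,1]$ and sign $+$, we have $\zeta\ge0.8$.
- For $z\in[0.9,1]$ and sign $-$, we have $\zeta\le0.2$.
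- For $z=0$, the value $\zeta$ is within $0.08$ of a constant.

Choose one of the bands $(0.2,0.4)$ and $(0.6,0.8)$ that the last range avoids. For each $Y$, the hypothesis gives a threshold separating the images $X$ above the band from those below it. Add a coordinate for this threshold, and perturb into general position.

There are $|G|^{2q}>B+1$ choices of $X$, so we may assume that Forster's theorem applies. It gives unit vectors $u_X,v_Y\in\mathbb R^{H+1}$ whose inner product is positive above the band and negative below it, with $E_X\langle u_X,v_Y\rangle^2=1/(H+1)$ for uniform $X$. Consider the polynomials
$$p_\pm(z)=E\langle u_X,v_Y\rangle=\big\langle(T_0+z(T_\pm-T_0))^{\otimes q}u,\,v\big\rangle,$$
and put $\xi=B^{-10}$. At $z=0$ the images are independent and uniform, and the inner product has a fixed sign except with probability $\xi$. Hence $|p_+(0)|\ge1/(H+1)-2\xi$.

On $[0.9,1]$ we have $p_+\ge-\xi$, $p_-\le\xi$ and $|p_+-p_-|\le q\eta\le\xi$, so $|p_+|\le2\xi$. By Lemma 3, the coefficient of $z^i$ in $p_+$ is at most $(q/(M-1))^i\le100^{-i}$ in absolute value. Truncate $p_+$ at degree $i=\lfloor\log_{100}(1/\xi)\rfloor$. The truncation is bounded by $3\cdot100^{-i}$ on $[0.9,1]$.

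By the extremal property of Chebyshev polynomials, a polynomial of degree $i$ bounded by 1 on that interval is at most $38^i$ in absolute value at 0. So $|p_+(0)|\le3(0.38)^i\le8\xi^{1/5}$. Therefore $H+1\ge B^2/10>B+1$. □

## 6 Conclusion

Statistical positiveness allows much more than the Mercer condition does. For Gaussian local kernels in large dimension, there are problems on which a matching SVM is convex with overwhelming probability and accurate from few examples, while any fixed Mercer kernel loses a doubly exponential factor in margin on almost all of them. For optimal matching and $\varepsilon\le d^{-1/c}$, the worst-case norm needed by a Mercer substitute is $\exp(\varepsilon^{-\Theta(d)})$, and so is the dimension needed to preserve its rankings.

The case of a fixed tolerance with growing dimension remains open. So does the question of which properties of natural images rule out the hidden structure used here.
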